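\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{THM}{Theorem}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\newtheorem{COR}[THM]{Corollary}
\theoremstyle{definition}
\newtheorem{DEF}[THM]{Definition}
\newtheorem{EX}[THM]{Example}
\newtheorem{REM}[THM]{Remark}
\newtheorem{ASS}{Assumption}
\renewcommand{\theASS}{A\arabic{ASS}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Kr}{\mathcal{K}}
\newcommand{\Cs}{\mathcal{C}^{s}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vx}{\bm{x}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vxi}{\bm{\xi}}
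\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{center}
{\Large\bf Automatic Differentiation of Krylov Methods\\[1ex]
in Parametric Quadratic Optimization:\\[1ex]
A Sharp Smoothness Threshold}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\begin{abstract}
We ask whether automatic differentiation through the conjugate gradient method (CG) approximates the derivative of the minimizer of a parametric strongly convex quadratic as fast as CG approximates the minimizer. In exact arithmetic, the answer depends on the order of smoothness $s>1$ of the data and on an explicit threshold $s_*(\kappa)\sim0.6627\ldots\sqrt{\kappa}$, where $\kappa$ is the condition number. Outside a small set of parameters, a residual of size $\rho$ after $k$ steps comes with a derivative error of at most $\rho^{1-s_*/s}$, up to factors that are polynomial in $k$ and $|\log\rho|$ and independent of the dimension. This exponent cannot be improved, by CG or by any other Krylov method that computes its coefficients from inner products and matches the linear rate of CG on every problem. Hence, in Hilbert space, the derivatives of CG converge almost everywhere if $s>s_*$, and they can be unbounded at every parameter if $s<s_*$. For data with a Lipschitz derivative, the transition occurs at $\kappa=9$. For polynomial data, CG, GMRES and BiCG lose only a factor of order $k^2$ at most parameters.
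\end{abstract}

\section{Introduction}

Given a symmetric positive definite operator $A(\vu)$ and a vector $\vb(\vu)$ that depend on parameters $\vu\in\R^P$, we study the problem
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
\min_{\vx\in\HH}f(\vx,\vu)\,,\qquad f(\vx,\vu)=\tfrac12\ip{\vx}{A(\vu)\vx}-\ip{\vb(\vu)}{\vx}\,,
\end{equation}
where $\HH$ is $\R^N$ or any real Hilbert space. Our interest lies in the derivative of the solution $\vx^*(\vu)=A(\vu)^{-1}\vb(\vu)$. It is needed whenever \eqref{eq:P} sits inside a model that is trained by a gradient method, for instance when the hyperparameters of ridge regression, of a Gaussian process or of a discretized elliptic equation are learned.

A convenient way to estimate this derivative is to apply automatic differentiation (AD) to the iterates $\vx^{(k)}(\vu)$ of a solver. Mehmood and Ochs \cite{MO19} showed that the accelerated rate of the Heavy-ball method passes to its derivative sequence. For \eqref{eq:P} this holds at every parameter, as soon as the data have a Lipschitz derivative.

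The Heavy-ball method is tuned in advance to bounds on the spectrum. The usual solver for \eqref{eq:P} is instead the conjugate gradient method \cite{HS52}, which needs no tuning and adapts to the problem at hand. Does its speed pass to the derivatives as well? In $\R^N$, CG stops after at most $N$ steps, so an asymptotic analysis in fixed dimension says nothing about large scale use, where $k\ll N$. We therefore look for estimates that do not depend on the dimension. They turn out to require an amount of smoothness that grows with the condition number $\kappa$. Working in exact arithmetic, we prove the following.

\begin{itemize}
\item For data with smoothness of order $s>1$ and for most parameters, the derivative error of CG is at most the residual norm to the power $1-s_*(\kappa)/s$, up to polynomial and logarithmic factors (Theorem~\ref{thm:CG}). The number $s_*(\kappa)$ is explicit and of order $\sqrt\kappa$. For infinitely smooth data, the linear rate of the iterates is inherited at almost every parameter.

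\item This exponent is optimal for every $\kappa>1$ and $s>1$. The loss is shared by all Krylov methods that are built from inner products and match the linear rate of CG on every problem (Theorem~\ref{thm:lower}). If $s<s_*(\kappa)$, then for each of them there is an infinite dimensional problem on which the derivative sequence is unbounded at every parameter. Under the smoothness assumption of \cite{MO19}, this happens for every $\kappa>9$.

\item For polynomial data, symmetric or not, the derivative of the residual of CG, GMRES or BiCG exceeds the residual by a factor $O(k^2)$ at most parameters (Proposition~\ref{prp:poly}). For GMRES we also treat data of finite smoothness (Proposition~\ref{prp:GMRES}).
\end{itemize}

\subsection{Related Work}

Fischer \cite{Fis91} differentiated a stationary solver for parametric linear systems. Gilbert \cite{Gil92} and Christianson \cite{Chr94} treated contractive fixed-point iterations, and Griewank et al.\ \cite{GBCCW93} obtained R-linear convergence of the derivatives for secant updating methods. The analysis of the Heavy-ball method in \cite{MO19} was followed by results for time-varying updates \cite{MO24} and for nonsmooth iterations \cite{BPV22}. These works are asymptotic in a fixed dimension and rely on contraction near the solution.

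Scieur et al.\ \cite{SBGP22} gave non-asymptotic bounds on quadratics for Gradient Descent, the Chebyshev method and a method based on Sobolev polynomials. The coefficients of these methods are fixed in advance, and the Hessian is assumed to commute with its derivative. They found an initial growth of the derivative error, which is studied further in \cite{MKO26}. We need no commutativity, and our coefficients depend on the data.

The closest work on CG is by Gratton et al.\ \cite{GTTT14}, who expressed the Jacobian of an iterate with respect to $\vb$ through the residual polynomial and derived bounds on its norm. Christianson \cite{Chr18} dealt with the singularity of CG at termination, and Carpraux et al.\ \cite{CGK96} studied the conditioning of Krylov subspaces. Hovland and H\"uckelheim \cite{HH24} differentiated nonsymmetric Krylov solvers numerically and pointed out the lack of a theory for them. To our knowledge, no earlier result transfers the rate of CG or GMRES to the derivatives independently of the dimension, or identifies the smoothness that such a transfer requires.

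Several of our tools are classical. The estimate for the logarithmic derivative of a polynomial goes back to Macintyre and Fuchs \cite{MF40} and Loomis \cite{Loo46}. Inequalities of the form $|g'|\lesssim|g|^{1-1/s}$ off a small set are known for scalar functions \cite{GG13}, and replacing a smooth map by Taylor polynomials on short pieces is the technique of Yomdin \cite{Yom87}. Potential theory is a standard tool in the analysis of CG \cite{BK01}.

\section{Problem Setting}\label{sec:PS}

Let $\U=(0,1)^P$, equipped with Lebesgue measure. We fix $0<m<L$ and put $\kappa=L/m$. Adjoints are denoted by $T$ in the exponent.

\begin{ASS}\label{A1}
For every $\vu\in\U$, the operator $A(\vu)$ is self-adjoint and $mI\preceq A(\vu)\preceq LI$.
\end{ASS}

For real $s>1$, let $n=\lceil s\rceil-1$. A map has \emph{$\Cs$-norm at most $M$} if its derivatives of orders $0,\dots,n$ are bounded by $M$ and the $n$-th one is H\"older continuous with exponent $s-n$ and constant $M$. For integer $s$, the last condition is a Lipschitz condition on the derivative of order $s-1$.

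\begin{ASS}\label{A2}
The maps $A$ and $\vb$ have $\Cs$-norm at most $M$ on $\U$, for some $s>1$.
\end{ASS}

\begin{EX}
The hypothesis of \cite{MO19} that $D(\nabla_{\vx}f)$ is Lipschitz corresponds to $s=2$.
\end{EX}

We fix one coordinate of $\vu$ and denote the partial derivative with respect to it by a dot. Statements about the full Jacobian follow by a union bound. We write
\[
\ve^{(k)}=\vx^{(k)}-\vx^*\,,\qquad \vr^{(k)}=\vb-A\vx^{(k)}\,,\qquad \rho_k=\norm{\vr^{(k)}}\,.
\]
Thus $\dot\ve^{(k)}$ is the error of AD. Differentiation of $A\ve^{(k)}=-\vr^{(k)}$ gives
\begin{equation}\label{eq:e-r}
\norm{\dot\ve^{(k)}}\le\norm{A^{-1}}\,\norm{\dot\vr^{(k)}}+\norm{A^{-1}}^2\norm{\dot A}\,\rho_k\,.
\end{equation}

The smoothness $s$ will be compared with the threshold
\begin{equation}\label{eq:sstar}
s_*(\kappa):=\sup\Big\{\frac{\psi}{\phi}\;:\;\phi,\psi>0\,,\ \cosh\frac\psi2=\sqrt{\kappa-1}\,\sinh\frac\phi2\Big\}\,.
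\end{equation}

\begin{LEM}\label{lem:sstar}
We have $1\le s_*(\kappa)<\infty$, and $s_*(\kappa)=1$ for $\kappa\le2$. Moreover, $s_*(\kappa)<2$ for $\kappa<9$ and $s_*(\kappa)>2$ for $\kappa>9$. Finally,
\[
\lim_{\kappa\to\infty}\frac{s_*(\kappa)}{\sqrt\kappa}=\max_{\tau>0}\frac{\tau}{\cosh\tau}=0.6627\ldots\,.
\]
\end{LEM}

\noindent See Section~\ref{app:sstar} for the proof.

\subsection{Krylov Methods}

All methods start at $\vx^{(0)}=0$. Another starting point only changes $\vb$.

\begin{DEF}\label{def:krylov}
A \emph{Krylov method} is a rule that, for each $k$, assigns to the moments $\ip{\vb}{A^i\vb}$, $0\le i\le2k$, a real polynomial $P_k$ of degree at most $k$ with $P_k(0)=1$. Its iterate is defined by $\vr^{(k)}=P_k(A)\vb$. The method is \emph{adaptive} if $\limsup_k\rho_k^{1/k}$ is at most the corresponding value for CG, for every $\HH$, every self-adjoint $A$ with $mI\preceq A\preceq LI$ and every $\vb$.
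\end{DEF}

The rule may use $m$ and $L$ and need not be continuous. The definition covers every method that combines $\vb,A\vb,\dots,A^{k-1}\vb$ with coefficients computed from the inner products of $\vb,\dots,A^k\vb$. CG and MINRES are adaptive. Gradient Descent and the Heavy-ball method with fixed coefficients are Krylov methods that are not adaptive.

\subsection{Logarithmic Derivatives}

By \eqref{eq:e-r}, our task is to bound $\norm{\dot\vr^{(k)}}/\norm{\vr^{(k)}}$. We use two lemmas on functions of one real variable $u$. The first is a vector form of the classical estimate from \cite{MF40,Loo46}.

\begin{LEM}\label{lem:rational}
Let $R=V/D$, where $V$ is a polynomial with values in a real Hilbert space, $D$ is a real polynomial, and both have degree at most $n$. For $t>0$, the set of $u\in\R$ with $D(u)\neq0$ and $\norm{\dot R(u)}>t\norm{R(u)}$ has measure at most $24n/t$.
\end{LEM}

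\noindent See Section~\ref{app:rational} for the proof.

The second lemma concerns the least norm solution of $K^T\vy=\vxi$. Perturbation theory bounds its logarithmic derivative by a multiple of $1/\sigma$, where $\sigma$ is the least singular value of $K$. At most points, the $s$-th root of this quantity suffices.

\begin{LEM}\label{lem:pinv}
Let $K:(0,1)\to\mathcal L(\R^d,\HH)$ have $\Cs$-norm at most $B$, where $s>1$, and let $\sigma(u)$ be the least singular value of $K(u)$. Fix $\vxi\in\R^d$ and put $\vy=K(K^TK)^{-1}\vxi$ wherever $\sigma>0$. There is an absolute constant $C_0$ such that, for $0<\varepsilon\le B$ and $t\ge1$, the set of $u$ with
\[
\sigma(u)\ge\varepsilon\qquad\text{and}\qquad\norm{\dot\vy(u)}>C_0\sqrt d\;t\,(B/\varepsilon)^{1/s}\,\norm{\vy(u)}
\]
has measure at most $144\,sd/t$.
\end{LEM}

\noindent See Section~\ref{app:pinv} for the proof.

\section{AD of Conjugate Gradient Method}\label{sec:CG}

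Starting from $\vp^{(0)}=\vr^{(0)}=\vb$, and as long as $\rho_k>0$, CG performs the updates
\begin{equation}\label{eq:CG}\tag{CG}
\begin{aligned}
\vx^{(k+1)}&=\vx^{(k)}+\alpha_k\vp^{(k)}\,, &\qquad \alpha_k&=\rho_k^2/\ip{\vp^{(k)}}{A\vp^{(k)}}\,,\\
\vr^{(k+1)}&=\vr^{(k)}-\alpha_kA\vp^{(k)}\,,\\
\vp^{(k+1)}&=\vr^{(k+1)}+\beta_k\vp^{(k)}\,, & \beta_k&=\rho_{k+1}^2/\rho_k^2\,.
\end{aligned}
\end{equation}
Forward mode AD differentiates every line, including the coefficients:
\begin{equation}\label{eq:CGF}\tag{CG-F}
\begin{aligned}
\dot\vx^{(k+1)}&=\dot\vx^{(k)}+\alpha_k\dot\vp^{(k)}+\dot\alpha_k\vp^{(k)}\,,\\
\dot\vr^{(k+1)}&=\dot\vr^{(k)}-\alpha_k(A\dot\vp^{(k)}+\dot A\vp^{(k)})-\dot\alpha_kA\vp^{(k)}\,,\\
\dot\vp^{(k+1)}&=\dot\vr^{(k+1)}+\beta_k\dot\vp^{(k)}+\dot\beta_k\vp^{(k)}\,.
\end{aligned}
\end{equation}
The iterate $\vx^{(k)}$ is continuously differentiable on the open set where $\rho_0,\dots,\rho_{k-1}>0$. There \eqref{eq:CGF} and the reverse mode both return its derivative, so our results apply to both modes.

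We recall three standard facts \cite{Saa03}. The residual $\vr^{(k)}=P_k(A)\vb$ is orthogonal to $\Kr_k=\operatorname{span}\{\vb,\dots,A^{k-1}\vb\}$. The polynomial $P_k$ minimizes $\norm{A^{-1/2}p(A)\vb}$ among polynomials of degree at most $k$ with $p(0)=1$, and so
\begin{equation}\label{eq:opt}
\rho_k\le\sqrt\kappa\,\norm{p(A)\vb}\qquad\text{for all such }p\,.
\end{equation}
In particular, $\rho_k\le2\sqrt\kappa\,q^k\norm{\vb}$, where $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ is the accelerated rate.

The polynomial $P_k$ can be very large on parts of the spectrum where $\vb$ has little weight. The threshold enters through a bound on this growth.

\begin{LEM}\label{lem:growth}
Under Assumption~\ref{A1}, there is a constant $C_1$, depending only on $\kappa$, such that for $k\ge1$ with $\rho_k>0$ the residual polynomial of \eqref{eq:CG} satisfies
\[
\max_{\lambda\in[m,L]}|P_k(\lambda)|\le\Big(\frac{C_1k^4\norm{\vb}}{\rho_k}\Big)^{s_*(\kappa)-1}\,.
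\]
\end{LEM}

\noindent See Section~\ref{app:growth} for the proof. Together with Lemma~\ref{lem:pinv}, it leads to our first main result.

\begin{THM}\label{thm:CG}
Let Assumptions~\ref{A1} and~\ref{A2} hold. There are constants $C$ and $c$, depending only on $m,L,s,M$, with the following property. For every $\delta\in(0,1)$ and all $\vu\in\U$ outside a set of measure at most $\delta$, the sequence generated by \eqref{eq:CGF} satisfies
\begin{equation}\label{eq:main}
\norm{\dot\ve^{(k)}}\le\frac{Ck^{c}}{\delta}\,(1+|\log\rho_k|)^2\,\rho_k^{\,1-s_*(\kappa)/s}
\end{equation}
for all $k\ge1$ with $\rho_k>0$.
\end{THM}

\noindent See Section~\ref{app:CG} for the proof.

\begin{COR}\label{crl:CG}
Let Assumptions~\ref{A1} and~\ref{A2} hold with $s>s_*(\kappa)$. For almost every $\vu\in\U$, either \eqref{eq:CG} stops at some $k$ with $\ve^{(k)}=\dot\ve^{(k)}=0$, or
\[
\limsup_{k\to\infty}\norm{\dot\ve^{(k)}}^{1/k}\le\Big(\limsup_{k\to\infty}\norm{\ve^{(k)}}^{1/k}\Big)^{1-s_*(\kappa)/s}\le q^{\,1-s_*(\kappa)/s}\,.
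\]
If Assumption~\ref{A2} holds for every $s$, with $M$ depending on $s$, then the exponent can be replaced by $1$.
\end{COR}

\noindent See Section~\ref{app:crl} for the proof.

\begin{REM}\hfill
\begin{itemize}
\item The bound \eqref{eq:main} involves the residual that is actually attained. For $s>s_*(\kappa)$, a favorable spectrum therefore also speeds up the derivative sequence.
\item With exact line search and multiples of the identity as initial matrices, BFGS and L-BFGS produce the iterates of CG on \eqref{eq:P} \cite{Naz79,Noc80}. Theorem~\ref{thm:CG}, and Theorem~\ref{thm:lower} below, thus apply to them too.
\end{itemize}
\end{REM}

\section{AD of Adaptive Krylov Methods}\label{sec:lower}

One might hope to remove the loss $s_*(\kappa)/s$ by a better analysis or a better algorithm. Our second main result rules out both for adaptive methods, even when $A$ does not depend on the parameter.

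\begin{THM}\label{thm:lower}
Fix an adaptive Krylov method, $s>1$ and $0<s'<s_*(\kappa)$. There is a problem \eqref{eq:P} on a separable Hilbert space, with $P=1$ and constant $A$, that satisfies Assumptions~\ref{A1} and~\ref{A2} with $M=\max\{2,L\}$ and has the following properties. The residual norms $\rho_k$ are positive, do not depend on $u$ and converge linearly to zero. For infinitely many $k$,
\begin{equation}\label{eq:lower}
\norm{\dot\ve^{(k)}(u)}\ge\rho_k^{\,1-s'/s}\qquad\text{for every }u\in\U\,.
\end{equation}
Moreover, for every sufficiently large $k$, inequality \eqref{eq:lower} holds for some problem in $\R^{2k+3}$ that satisfies the same assumptions and has $0<\rho_k\le q^k$.
\end{THM}

\noindent See Section~\ref{app:lower} for the proof. The idea is as follows. To be as fast as CG on a spectrum that fills only part of $[m,L]$, a method must use a polynomial that is large at some other point $\lambda$. We add to $\vb$ a small, rapidly rotating vector in a two dimensional eigenspace for $\lambda$, and adjust the rest of $\vb$ so that the moments seen by the method stay the same.

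Taking $s<s'<s_*(\kappa)$ in Theorem~\ref{thm:lower}, and recalling Lemma~\ref{lem:sstar} and Corollary~\ref{crl:CG}, we obtain the threshold.

\begin{COR}
If $1<s<s_*(\kappa)$, then for every adaptive Krylov method there is a problem in Hilbert space, satisfying Assumptions~\ref{A1} and~\ref{A2}, on which $(\dot\vx^{(k)})_{k}$ is unbounded at every parameter. For $s=2$, this applies whenever $\kappa>9$, while for $\kappa<9$ the derivatives of CG converge to $\dot\vx^*$ almost everywhere.
\end{COR}

\begin{REM}\hfill
\begin{itemize}
\item In these examples $P_k$ does not depend on $u$. Treating the coefficients of the method as constants during AD therefore does not help.
\item The inexact approach of \cite{MO19}, which uses only the last iterate, is not affected. For \eqref{eq:P}, it amounts to solving $A\hat\vx=\dot\vb-\dot A\vx^{(k)}$ in a separate run.
\end{itemize}
\end{REM}

\section{AD of Nonsymmetric Solvers}\label{sec:nonsym}

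We now drop Assumption~\ref{A1} and consider the equation $A(\vu)\vx=\vb(\vu)$. Let $V=[\vb,A\vb,\dots,A^{k-1}\vb]$. Wherever $W^TAV$ is invertible, a projection method returns
\begin{equation}\label{eq:PM}\tag{PM}
\vx^{(k)}=V(W^TAV)^{-1}W^T\vb\,.
\end{equation}
The choice $W=V$ gives CG and FOM, $W=AV$ gives MINRES and GMRES, and $W=[\vb,A^T\vb,\dots,(A^T)^{k-1}\vb]$ gives BiCG \cite{Saa03}. AD returns the derivative of \eqref{eq:PM} for any implementation whose operations are smooth at the given parameter.

\begin{PROP}\label{prp:poly}
Let $A$ and $\vb$ be polynomials in $\vu$ of degree at most $d\ge1$, and let $W$ be one of the three choices above. For each $k\ge1$ and $\delta\in(0,1)$, we have
\[
\norm{\dot\vr^{(k)}}\le\frac{120\,d\,k^2}{\delta}\,\norm{\vr^{(k)}}
\]
at all $\vu\in\U$ where \eqref{eq:PM} is defined, except on a set of measure at most $\delta$.
\end{PROP}

\noindent See Section~\ref{app:poly} for the proof. For GMRES, which minimizes $\norm{p(A)\vb}$ subject to $p(0)=1$, we can also handle finite smoothness.

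\begin{PROP}\label{prp:GMRES}
Suppose that $\norm{A(\vu)}\le L$ and $\norm{A(\vu)^{-1}}\le1/m$ on $\U$, and let Assumption~\ref{A2} hold. Then the conclusion of Theorem~\ref{thm:CG} holds for GMRES with \eqref{eq:main} replaced by
\[
\norm{\dot\ve^{(k)}}\le\frac{Ck^{c}}{\delta}\,(1+|\log\rho_k|)^2\,(1+2\kappa)^{k/s}\,\rho_k^{\,1-1/s}\,.
\]
\end{PROP}

\noindent See Section~\ref{app:GMRES} for the proof. We do not claim that this bound is sharp. Letting $s\to\infty$ shows that, for infinitely smooth data, any linear rate of GMRES passes to its derivatives almost everywhere.

\section{Examples}

Two problems with affine data show the limits of Proposition~\ref{prp:poly} for CG.

\begin{EX}[The order $k^2/\delta$ is optimal]
In $\R^{k+1}$, let $\vb=(1,\dots,1)$ and let $A(u)$ be diagonal with entries $2-2a_iu+a_i^2\in[1,3]$, where $a_i=2^{-i}$ and $1\le i\le k+1$. Entries $i$ and $j$ coincide at $u_{ij}=(a_i+a_j)/2$, and these $k(k+1)/2$ points are distinct. The rational function $\vr^{(k)}$ vanishes at each $u_{ij}$, where $A$ has exactly $k$ distinct eigenvalues, and nowhere else in $\U$. Hence $\norm{\dot\vr^{(k)}}/\rho_k\ge(1-o(1))/|u-u_{ij}|$ as $u\to u_{ij}$. The set where this ratio exceeds $t$ thus has measure at least $(1-o(1))\,k(k+1)/t$ as $t\to\infty$.
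\end{EX}

\begin{EX}[Exceptional parameters exist]
On $L^2([1,2])\oplus\R$, let $A$ be multiplication by $\lambda$ on the first summand and by $6$ on the second. Let $\vb(u)=1\oplus(u-\frac12)$. The moments depend on $u$ only through $(u-\frac12)^2$, so the coefficients of $P_k$ have derivative zero at $u=\frac12$. At this parameter, the $k$ zeros of $P_k$ lie in $[1,2]$. Therefore $\norm{\dot\vr^{(k)}}=|P_k(6)|\ge2^k$, although $\rho_k\to0$.
\end{EX}

\section{Conclusion}

On parametric quadratics, adapting to the spectrum has a price in smoothness. In exact arithmetic, the derivatives of CG converge almost everywhere, with bounds independent of the dimension, when the order of smoothness exceeds $s_*(\kappa)\sim0.6627\ldots\sqrt\kappa$. Below this threshold, no adaptive Krylov method has such a guarantee. The borderline case $s=s_*(\kappa)$, the sharp threshold for GMRES and the effect of rounding errors are not settled here.

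\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sstar}.}\label{app:sstar}

\begin{proof}
Put $\tau=\psi/2$ and $z=\phi/2$. The constraint $\cosh\tau=\sqrt{\kappa-1}\sinh z$ determines $z$ as a continuous function of $\tau>0$. The ratio $\tau/z$ tends to $0$ as $\tau\to0$ and to $1$ as $\tau\to\infty$. So $1\le s_*<\infty$, and the supremum is attained if it exceeds $1$.

If $\kappa\le2$, then $\cosh\tau<\cosh z$, whence $s_*=1$. Next, $\cosh2z=1+2\sinh^2z\ge\sqrt8\sinh z$, with equality when $\sinh z=1/\sqrt2$. Hence $\tau<2z$ for all admissible pairs if $\kappa<9$, and $\tau>2z$ for some pair if $\kappa>9$.

Let $\Lambda=\max_\tau\tau/\cosh\tau$. From $z\le\sinh z$ we get $s_*\ge\Lambda\sqrt{\kappa-1}$. From $\tau\le\Lambda\cosh\tau$ and $\tau\le\log(2\cosh\tau)$ we get
\[
\frac\tau z\le\min\Big\{\Lambda\sqrt{\kappa-1}\,\frac{\sinh z}{z}\,,\ 1+\frac{\log\sqrt{\kappa-1}}{z}\Big\}\,.
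\]
The limit follows by using the first bound for $z\le\kappa^{-1/4}$ and the second otherwise.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rational}.}\label{app:rational}

\begin{proof}
First let $p$ be a real polynomial of degree $n\ge1$. Replace each of its zeros in the upper half-plane by the conjugate, call the resulting points $z_1,\dots,z_n$, and put $G(z)=\sum_j(z-z_j)^{-1}$. Then $\operatorname{Re}G=\dot p/p$ on $\R$, and $G$ maps the upper half-plane into the lower one.

For $w$ in the lower half-plane, let $\pi(1-h(w))$ be the angle under which $[-t,t]$ is seen from $w$. The function $h$ is harmonic with values in $[0,1]$. It is at least $1/2$ for $|w|\ge t$, and $h(w)\sim2|\operatorname{Im}w|/(\pi t)$ as $w\to0$. With $\Omega=\{u\in\R:|G(u)|>t\}$, the Poisson formula gives
\[
h(G(iy))\ge\frac1{2\pi}\int_\Omega\frac{y}{u^2+y^2}\,du\,.
\]
Multiply by $y$ and let $y\to\infty$. Since $G(iy)\sim-in/y$, we find $|\Omega|\le4n/t$. So the set $\{|\dot p|>t|p|\}$ has measure at most $4n/t$. For constant $p$ it is empty.

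Now let $\bm g$ be a standard Gaussian vector in the span of the coefficients of $V$. For two unit vectors $\vw_1,\vw_2$ in this span, symmetry shows that $|\ip{\vw_1}{\bm g}|\ge|\ip{\vw_2}{\bm g}|>0$ with probability at least $1/2$. Hence, at any $u$ with $\norm{\dot V}>t\norm V>0$, the polynomial $p=\ip V{\bm g}$ satisfies $|\dot p|>t|p|$ with probability at least $1/2$. Unless $V\equiv0$, it has finitely many zeros. By Fubini's theorem, the set $\{\norm{\dot V}>t\norm V\}$ has measure at most $8n/t$.

If $\norm{\dot V}\le\frac t2\norm V$ and $|\dot D|\le\frac t2|D|$, then $\norm{\dot R}\le t\norm R$. The exceptional set thus has measure at most $16n/t+8n/t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:pinv}.}\label{app:pinv}

\begin{proof}
Split $(0,1)$ into intervals of length $\ell=1/\lceil(3B/\varepsilon)^{1/s}\rceil$. Then $B\ell^s\le\varepsilon/3$ and $1/\ell\le6(B/\varepsilon)^{1/s}$. Fix one interval that contains a point with $\sigma\ge\varepsilon$. Let $Q$ be the Taylor polynomial of $K$ of degree $n=\lceil s\rceil-1$ at its midpoint, and let $E=K-Q$. On the interval,
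\[
\no norm_placeholder
\]
\end{proof}

\end{document}
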